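# Identifiability of Chemical Reaction Networks with Unknown Extrinsic Noise from the Stationary Distribution of One Fast Reporter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate constants of a biochemical network differ from cell to cell, so a measured population distribution is a mixture with an unknown mixing law. We show that the histogram of a single added species can determine this law. Consider the chemical master equation of a mass action network with no redundant reactions. Let its rate constants range over a known compact set on which the network is ergodic on a common state space, with a uniform exponential moment. Add a passive reporter with known kinetics, whose production rate separates the states and satisfies a growth condition. For bimolecular networks, almost every positive linear production rate qualifies. We prove that if the reporter degrades fast enough, then its stationary histogram determines the entire joint distribution of the rate constants across cells. No parametric form is assumed for this distribution, and no species of the network is measured. The assumption on the degradation rate cannot be dropped. The proof uses the monodromy of an infinite system of linear differential equations.

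## 1 Introduction

A model is structurally identifiable from an experiment if unlimited data from that experiment determine it uniquely. For chemical reaction networks (CRNs) in living cells, the data often consist of one measurement per cell, taken after the population has reached stationarity. Such data combine two kinds of randomness. Intrinsic noise comes from the random timing of reactions, and extrinsic noise comes from differences in the rate constants between cells. The unknown is therefore a probability distribution over vectors of rate constants, and one would like an experiment that is guaranteed to determine it.

Most identifiability results concern populations without extrinsic noise. Enciso, Erban, and Kim showed that the transition rates on a large enough set of states determine a mass action CRN [1]. Faul, Hoessly, and Xia treated the analogous question for diffusion approximations [2]. Both works assume dynamic data. For stationary data, Recke and Hansen proved generic identifiability of linear drifts under non-Gaussian noise [3], and Schwank and Drton studied the nonparametric recovery of a drift with a known acyclic graph [4]. The stationary transcript distributions of multistate promoters were analyzed in [5, 6].

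Extrinsic noise is usually studied with two copies of a reporter, which give a decomposition of the variance [7, 8]. Ham, Jackson, and Stumpf showed that one transcript distribution cannot in general separate the two sources of noise [9]. Classical mixture theory points the same way, since even the normal and gamma families have non-identifiable mixtures when both parameters vary [10]. A recent review notes that it remains unclear which combinations of measurements suffice to determine a gene expression mechanism [11].

The closest work to ours is that of Grunberg and Del Vecchio [12], who give algebraic certificates of global identifiability from the stationary distribution of the linear noise approximation. They measure all species. Their extrinsic noise takes finitely many values, has a known distribution, and enters the rate constants in a known way. To match mixture components to noise values, they augment the CRN with one constitutive reporter per noise source. A certificate must then be computed for each network.

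In this work, we follow their idea of augmenting the CRN, but use a reporter that is driven by the network. We work with the exact chemical master equation. The rate constants lie in a known compact set on which the CRN satisfies ergodicity, tail, and non-redundancy assumptions (Condition 1). The reporter has known kinetics, and its production rate separates states and grows quickly enough (Condition 2). Our main result, Theorem 3.1, is that *if the reporter degrades fast enough, its histogram alone determines the joint distribution of all the rate constants*. This distribution may be discrete or continuous, with any correlations. Rate constants may vanish in some cells, so the result also determines which reactions are present in what fraction of the population. To our knowledge, no earlier result identifies an arbitrary distribution of all the rate constants of a general CRN from stationary data.

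The reporter count is a Poisson mixture, and the distribution function of its intensity has a branch point for each state of the CRN. Continuing this function around branch points multiplies the contribution of each cell by a function of that cell's rate constants. Repeated continuation gives products of these functions, and we show that the products span a dense algebra. Several ingredients are classical. The Poisson representation is standard [5, 13], the expansion of monodromy in iterated integrals is due to Lappo-Danilevsky [14], and we control unbounded reaction rates with an estimate of Ovsyannikov type [15].

Section 2 describes the model and the tools we use. Section 3 proves the main result, and Section 4 applies it to model discrimination. Section 5 gives a local result for reporters of any speed, under a stronger growth condition. It also treats hidden species and time-varying noise when the jump rates are small and the production rate takes finitely many values.

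## 2 Problem Setting

### 2.1 The chemical master equation

Consider $n$ species and $r\ge1$ distinct reactions $y_i\to y_i'$, where $y_i\neq y_i'$ belong to $\mathbb N^n$ and $\mathbb N=\{0,1,\dots\}$. Write $|x|=\sum_j x_j$, and let $p=\max_i|y_i|$ be the order of the CRN. In state $x$, reaction $i$ fires at rate $k_i(x)_{y_i}$, where $(x)_y=\prod_j x_j(x_j-1)\cdots(x_j-y_j+1)$. The volume is absorbed into $k$.

Fix a state space $\mathcal X\subseteq\mathbb N^n$ that is closed under the reactions. The generator on $\mathcal X$ is

$$Q_k(x,x')=\sum_{i=1}^r k_i\,(x)_{y_i}\left(1_{\{x'=x+y_i'-y_i\}}-1_{\{x'=x\}}\right).$$

We use this formula for all $k\in\mathbb C^r$, and write $q_k(x)=-Q_k(x,x)$. Each row and column of $Q_k$ has finitely many nonzero entries.

**Condition 1.** The set $K\subset\mathbb R^r_{\ge0}$ of possible rate constants is nonempty and compact, and the following hold.

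i) For every $k\in K$, the Markov chain on $\mathcal X$ is irreducible, non-explosive, and positive recurrent. We denote its stationary distribution by $\pi_k$.

ii) There is $\theta>0$ such that $\sup_{k\in K}\sum_x\pi_k(x)e^{\theta|x|}<\infty$.

iii) No reaction is redundant: if $v\in\mathbb R^r$ and $Q_v=0$, then $v=0$.

Under Condition 1, $\mathcal X$ has at least two states, so $q_k(x)>0$ for $k\in K$. Moreover, $\pi_k$ is continuous in $k$. Indeed, if $k^j\to k$, then by ii) the sequence $\pi_{k^j}$ is tight. Each of its limit points solves $\pi Q_k=0$ and hence equals $\pi_k$. In particular, the law of the stationary process is measurable in $k$.

The following standard drift argument verifies Condition 1 for many open networks.

**Lemma 2.1.** *Let $\mathcal X=\mathbb N^n$ and let $K\subset\mathbb R^r_{\ge0}$ be nonempty and compact. Suppose that the reactions $\emptyset\rightleftharpoons \mathrm X_j$ have positive rate constants for all $j$ and all $k\in K$. Suppose also that there is $\nu\in\mathbb R^n_{>0}$ such that no reaction of order at least two increases $\nu^Tx$, and*

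$$\sum_{i:\,y_i=e_j}k_i\,\nu^T(y_i'-y_i)<0\qquad\text{for all } j \text{ and all } k\in K.$$

*Then Condition 1 holds.*

*Proof.* The inflows and outflows give irreducibility. Let $V(x)=e^{\epsilon\nu^Tx}$. For small $\epsilon>0$, there are $C,c>0$ with $Q_kV\le(C-c|x|)V$ for all $k\in K$. Hence $Q_kV\le C'-V$ for a constant $C'$. The Foster–Lyapunov criterion [16] gives non-explosion, positive recurrence, and $\sum_x\pi_k(x)V(x)\le C'$. Finally, reactions with the same jump vector have different $y_i$, and the functions $(x)_y$ are linearly independent on $\mathbb N^n$. This gives iii). ∎

**Example 1 (Two-state promoter).** Consider $\mathrm X_1\to\mathrm X_2$ and $\mathrm X_2\to\mathrm X_1$, with rate constants $k_1$ and $k_2$, on $\mathcal X=\{(1,0),(0,1)\}$. Condition 1 holds for $K=[a,a+D]^2$ whenever $a,D>0$.

### 2.2 Identifiability

**Definition 2.1.** Given $b:\mathcal X\to\mathbb R_{\ge0}$ and $\gamma>0$, the *augmented CRN* has one additional species $\mathrm Z$. It is produced at rate $\gamma b(x)$, and each of its molecules degrades at rate $\gamma$. Neither event changes $x$. We call the values of $b$ *levels*.

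Both $b$ and $\gamma$ are known, and they are the same in every cell.

**Condition 2.** The function $b$ is a polynomial that is nonnegative and injective on $\mathcal X$. For some $c>0$,

$$1+b(x)\ge c\,(1+|x|)^{\max(1,\,p-1)}\qquad\text{for all }x\in\mathcal X.$$

**Remark 2.1.** Condition 2 can always be met with mass action reactions. If $p\le2$, use $\mathrm X_j\to\mathrm X_j+\mathrm Z$, so that $b(x)=\beta^Tx$. Any positive, rationally independent $\beta_1,\dots,\beta_n$ will do. If $p\ge3$, also use $(p-1)\mathrm X_j\to(p-1)\mathrm X_j+\mathrm Z$, with all $2n$ coefficients positive and rationally independent.

Each cell draws its vector $k$ from an unknown Borel probability measure $\rho$ on $K$, and keeps it. We observe only the stationary histogram

$$H_\rho(z)=\int_K\mathbb P_k(Z=z)\,\rho(dk),\qquad z\in\mathbb N.$$

**Definition 2.2.** The augmented CRN is *population identifiable* over $K$ if $H_\rho=H_{\rho'}$ implies $\rho=\rho'$, for all Borel probability measures $\rho,\rho'$ on $K$.

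Point masses correspond to populations without extrinsic noise. Definition 2.2 therefore includes global identifiability of $k$, with no ambiguity of time scale.

Let $X(t)$, $t\in\mathbb R$, be the stationary chain, and set

$$\Lambda(t)=\gamma\int_0^\infty e^{-\gamma u}\,b(X(t-u))\,du.$$

Given the path of $X$, reporter molecules appear according to a Poisson process and survive independently. Hence $Z(0)$ is conditionally Poisson with mean $\Lambda=\Lambda(0)$, and $\mathbb E(1-t)^Z=\mathbb E e^{-t\Lambda}$ for $0\le t\le1$. A Laplace transform is determined by its values on an interval. Therefore, knowing $H_\rho$ is equivalent to knowing the population law of $\Lambda$.

### 2.3 Monodromy

Consider a linear equation $F'(s)=F(s)A(s)$ for a row vector $F$. Let $\sigma:[0,1]\to\mathbb C$ be a piecewise smooth path that avoids the poles of $A$. In finite dimension, continuing a solution along $\sigma$ multiplies its initial value on the right by

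$$T_\sigma=I+\sum_{m\ge1}\ \int_{0<t_1<\dots<t_m<1}A(\sigma(t_1))\cdots A(\sigma(t_m))\,d\sigma(t_1)\cdots d\sigma(t_m).\tag{1}$$

The same holds when $A(s)$ is a bounded operator on a Banach space. A *simple loop* about a pole travels to a small circle around it, traverses the circle once counterclockwise, and returns along the same path.

**Theorem 2.1 (See [17, Chapter 4]).** *Let $A$ be a meromorphic matrix of finite size with a simple pole of residue $R$. Suppose that no two eigenvalues of $R$ differ by a nonzero integer. If $\sigma$ is a simple loop about this pole, then $T_\sigma$ is similar to $e^{2\pi\mathrm iR}$.*

**Example 1 (continued).** Let $b(x)=x_2$ and $\kappa=k/\gamma$. Then $\Lambda$ has the $\mathrm{Beta}(\kappa_1,\kappa_2)$ distribution [5], so its population density is

$$\int_K\frac{s^{\kappa_1-1}(1-s)^{\kappa_2-1}}{\mathrm B(\kappa_1,\kappa_2)}\,\rho(dk).$$

Continue this function $m_1$ times around $0$ and $m_2$ times around $1$, and evaluate it at $s=1/2$. The result is $\int e^{2\pi\mathrm i(m_1\kappa_1+m_2\kappa_2)}w(k)\rho(dk)$, where $w$ is a known positive function. If $\gamma>D$, these exponentials separate the points of $K$, and the Stone–Weierstrass theorem shows that $\rho$ is determined.

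If $\gamma\le D$, the point mass at $(a,a)$ gives the same histogram as the equal mixture of $(a+\gamma,a)$ and $(a,a+\gamma)$. This is an instance of the known non-identifiability of beta mixtures [18]. Thus population identifiability holds exactly when $\gamma>D$, and any general theorem needs a lower bound on $\gamma$.

## 3 Identifiability from a Fast Reporter

In this section we show that Conditions 1 and 2 imply population identifiability for all large $\gamma$. We assume both conditions throughout, and write $\kappa=k/\gamma$.

By Condition 2, every bounded set contains finitely many levels. Let $o$ be the state with the smallest level, and fix $s_0$ strictly between the two smallest levels. Define the row vector $F_k(s)$ by

$$F_k(s)(x)=\mathbb P_k(X(0)=x,\ \Lambda\le s).$$

With $\mathbf 1$ the column vector of ones, the histogram determines $\int F_k(s)\mathbf 1\,\rho(dk)$ for all real $s$.

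**Lemma 3.1.** *For each $x$, the following identity holds between measures in $s$:*

$$(b(x)-s)\,dF_k(s)(x)=(F_k(s)Q_\kappa)(x)\,ds.\tag{2}$$

*Moreover, $F_k(s_0)(x)=\pi_k(o)1_{\{x=o\}}+O(1/\gamma)$, uniformly in $x$ and $k\in K$.*

*Proof.* Let $\psi$ be continuous with compact support, and put $\varphi(s)=\int_s^\infty\psi$. Since $\dot\Lambda=\gamma(b(X)-\Lambda)$, the generator of $(X,\Lambda)$ maps $1_{\{X=x\}}\varphi(\Lambda)$ to the bounded function

$$-\gamma(b(x)-\Lambda)\psi(\Lambda)1_{\{X=x\}}+Q_k(X,x)\varphi(\Lambda).$$

By stationarity, this function has mean zero. Since $\mathbb E[1_{\{X=x'\}}\varphi(\Lambda)]=\int\psi(s)F_k(s)(x')\,ds$, we obtain (2).

The expected total variation of $b(X(t))$ per unit time is $\sum_{x\ne x'}\pi_k(x)Q_k(x,x')|b(x')-b(x)|$. By Condition 1 ii), this is at most a constant $C$ on $K$. Hence

$$\mathbb E|\Lambda-b(X(0))|\le\gamma\int_0^\infty e^{-\gamma u}Cu\,du=C/\gamma.$$

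The events $\{\Lambda\le s_0\}$ and $\{X(0)=o\}$ can differ only when $|\Lambda-b(X(0))|$ is at least the distance from $s_0$ to the levels. Markov's inequality completes the proof. ∎

Away from the levels, (2) reads

$$F'=FA_\kappa(s),\qquad A_\kappa(s)=Q_\kappa(B-s)^{-1},\qquad B=\operatorname{diag}(b(x)).\tag{3}$$

The operator $A_\kappa(s)$ may be unbounded, so the convergence of (1) needs proof. Let $\mathcal B_\vartheta$ be the space of complex row vectors with finite norm $\|v\|_\vartheta=\sum_x|v(x)|e^{\vartheta|x|}$. Since $0\le F_k(s)\le\pi_k$, the vectors $F_k(s)$ are uniformly bounded in $\mathcal B_\theta$.

**Lemma 3.2.** *Fix $\vartheta\ge0$, $\ell>0$, and a compact set $\Sigma\subset\mathbb C$ containing no level. There is a constant $C$ with the following property. For all $\kappa\in\mathbb C^r$ and all paths in $\Sigma$ of length at most $\ell$, the $m$th term of (1) for $A_\kappa$ has norm at most $e^\theta(C\|\kappa\|)^m$ as an operator from $\mathcal B_{\vartheta+\theta}$ to $\mathcal B_\vartheta$. The bound also holds when $d\sigma$ and the entries of $A_\kappa$ are replaced by their absolute values.*

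*Proof.* Let $J\ge1$ bound the change in $|x|$ caused by one reaction. For $s\in\Sigma$, we have $|b(x')-s|\ge c_1(1+b(x'))$ for some $c_1>0$. Condition 2 then gives

$$\sum_{x'}|A_\kappa(s)(x,x')|\le C_1\|\kappa\|(1+|x|).$$

Consider row $x$ of a product of $m$ such matrices. It is supported on $|x'|\le|x|+mJ$, and the absolute values of its entries sum to at most

$$(C_1\|\kappa\|)^m\prod_{j=0}^{m-1}(1+|x|+jJ)\le(C_1J\|\kappa\|)^m\frac{(|x|+m)!}{|x|!}.$$

Integration contributes a factor of at most $\ell^m/m!$. Thus row $x$ of the $m$th term has $\mathcal B_\vartheta$ norm at most $e^{\vartheta|x|}\binom{|x|+m}{m}(C_2\|\kappa\|)^m$, where $C_2=C_1J\ell e^{\vartheta J}$. With $\eta=1-e^{-\theta}$, the binomial series gives

$$\binom{|x|+m}{m}\eta^m\le(1-\eta)^{-|x|-1}=e^{\theta(|x|+1)}.$$

The claim follows with $C=C_2/\eta$. ∎

The $m$th term of (1) is a homogeneous polynomial of degree $m$ in $\kappa$. Hence $T_\sigma:\mathcal B_{\vartheta+\theta}\to\mathcal B_\vartheta$ is holomorphic in $\kappa$ near $0$.

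For each state $x$, fix a simple loop $\sigma_x$ about $b(x)$ based at $s_0$. For $\sigma_o$, take the circle centered at $b(o)$ through $s_0$. Let $\bar\sigma_x$ be the complex conjugate loop, and define

$$M_x=T_{\sigma_x},\qquad M_x^-=T_{\bar\sigma_x},\qquad N_x=\frac{M_x^--M_x}{4\pi\mathrm i}.$$

For real $\kappa$, the matrix $M_x^-$ is the entrywise conjugate of $M_x$, so $N_x$ is real. Let $\delta_x$ be the unit row vector at $x$, and let $E_x$ be the projection onto coordinate $x$. Since $b$ is injective, $\int_{\sigma_x}(B-s)^{-1}ds=-2\pi\mathrm iE_x$. Therefore, as operators from $\mathcal B_{\vartheta+\theta}$ to $\mathcal B_\vartheta$,

$$M_x=I-2\pi\mathrm i\,Q_\kappa E_x+O(\|\kappa\|^2),\qquad N_x=Q_\kappa E_x+O(\|\kappa\|^2).\tag{4}$$

Lemma 3.2 gives up some exponential decay on every loop, but we need arbitrarily many loops at a fixed $\gamma$. The next lemma shows that the loss does not accumulate.

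**Lemma 3.3.** *Let $S\subseteq\mathcal X$ be finite, with $o\in S$. For every sufficiently large $\gamma$, the following hold for all $x\in S$ and $k\in K$.*

*i) The matrices $M_x-I$, $M_x^--I$, and $N_o$ have rank at most one.*

*ii) The matrices $M_x$ and $M_x^-$ are bounded operators on $\mathcal B_\theta$, uniformly in $k$.*

*Proof.* Take $\gamma$ large enough that the series converge and $0<q_\kappa(x)<1$ for all $x\in S$ and $k\in K$. Replace $Q_\kappa$ and $B$ by their principal submatrices on $\{|x'|\le L\}$, with $L$ large. The truncated equation has residue $R=-Q_\kappa E_x$ at $b(x)$. This matrix has rank one and satisfies $R^2=q_\kappa(x)R$.

By Theorem 2.1, the truncated $M_x-I$ is similar to $e^{2\pi\mathrm iR}-I$, which is a multiple of $R$. The loop $\bar\sigma_o$ is the reverse of $\sigma_o$. Hence, for $x=o$, the truncated $M_o^--M_o$ is similar to $e^{-2\pi\mathrm iR}-e^{2\pi\mathrm iR}$, which is also a multiple of $R$.

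Each entry of each term of (1) is unaffected by truncation once $L$ is large, and the bound in Lemma 3.2 is uniform in $L$. The truncated matrices therefore converge entrywise, and their $2\times2$ minors remain zero in the limit. Complex conjugation gives the claim for $M_x^-$. This proves i).

If a matrix $V$ has rank one and $V(x,x)\ne0$, then

$$vV=\frac{(vV)(x)}{V(x,x)}\,\delta_xV.\tag{5}$$

Apply this to $V=M_x-I$. By (4), $|V(x,x)|\ge c/\gamma$ for large $\gamma$, with $c>0$ independent of $k$. Lemma 3.2 with $\vartheta=0$ gives $|(vV)(x)|\le C\|v\|_\theta$, and with $\vartheta=\theta$ it bounds $\|\delta_xV\|_\theta$. This proves ii) for $M_x$, and conjugation proves it for $M_x^-$. ∎

We can now describe the information that the histogram contains.

**Lemma 3.4.** *Let $S$ be as in Lemma 3.3, and let $\gamma$ be sufficiently large, depending on $S$. If $H_\rho=H_{\rho'}$ and $\mu=\rho-\rho'$, then*

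$$\int_KF_k(s_0)N_{x_1}\cdots N_{x_m}\mathbf 1\,\mu(dk)=0\qquad\text{for all }m\ge0\text{ and }x_1,\dots,x_m\in S.$$

*Proof.* Choose $\epsilon>0$ so that the closed $\epsilon$-neighborhood $\Sigma$ of the loops $\sigma_x,\bar\sigma_x$, $x\in S$, contains no level. We apply Lemma 3.2 with this $\Sigma$, and with $\ell$ equal to $\epsilon$ plus the greatest length of these loops. Let $\Delta$ be the open disc of radius $\epsilon$ about $s_0$. For $v\in\mathcal B_\theta$, put $g_v(s)=vT_{[s_0,s]}$ on $\Delta$.

This is a holomorphic $\mathcal B_0$-valued solution of (3). It is the only such solution with value $v$ at $s_0$. Indeed, each column of $Q_\kappa$ has finitely many nonzero entries, so (3) determines the Taylor coefficients of every component recursively.

We claim that $F_k=g_{F_k(s_0)}$ on $\Delta\cap\mathbb R$. Iterate the integral form of (3) $m$ times. Since $0\le F_k\le\pi_k$, Lemma 3.2 bounds the remainder in $\mathcal B_0$ by $e^\theta(C\|\kappa\|)^m\|\pi_k\|_\theta$. This tends to zero, which proves the claim. The holomorphic function $\int g_{F_k(s_0)}(s)\mathbf 1\,\mu(dk)$ thus vanishes on a real interval, and hence on $\Delta$.

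Now let $v_k$ be any bounded measurable family in $\mathcal B_\theta$ such that $\int g_{v_k}\mathbf 1\,d\mu=0$ on $\Delta$. Let $\sigma$ be one of our loops. The entries of each term of (1) are iterated primitives of holomorphic functions, so they continue analytically along $\sigma$. By Lemma 3.2, the series converges uniformly in $k$ and along the continuation. We may therefore continue under the integral sign.

By Lemma 3.3 ii), $v_kT_\sigma$ is again a bounded family in $\mathcal B_\theta$. By uniqueness, the continuation of $g_{v_k}$ is $g_{v_kT_\sigma}$. Hence $\int g_{v_kT_\sigma}\mathbf 1\,d\mu=0$ on $\Delta$.

By induction, followed by evaluation at $s_0$, we have $\int F_k(s_0)W\mathbf 1\,d\mu=0$ for every product $W$ of the matrices $M_x,M_x^-$ with $x\in S$. Taking linear combinations proves the lemma. ∎

To extract the rate constants from these products, we use closed walks at $o$. For a word $\omega=(x_1,\dots,x_m)$ of states, with repetitions allowed, define the polynomial

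$$P_\omega(k)=Q_k(o,x_1)Q_k(x_1,x_2)\cdots Q_k(x_m,o).$$

For the empty word, set $P_\omega(k)=Q_k(o,o)$.

**Lemma 3.5.** *The polynomials $P_\omega$ separate the points of $K$, and their gradients span $\mathbb R^r$ at every point of $K$. Consequently, there are a finite set $\mathcal W$ of words and $c_0>0$ such that*

$$\max_{\omega\in\mathcal W}|P_\omega(k)-P_\omega(k')|\ge c_0\|k-k'\|\qquad\text{for all }k,k'\in K.\tag{6}$$

*Proof.* First, suppose that $P_\omega(k)=P_\omega(k')$ for all $\omega$. By irreducibility, each state $x$ lies on a closed walk at $o$ whose steps have positive rates under $k$. Repeating $x$ in this walk multiplies $P_\omega$ by the diagonal entry at $x$. Hence $q_k(x)=q_{k'}(x)$.

Dividing by these exit rates, we see that the two jump chains give the same probability to every finite excursion from $o$. Both chains are recurrent, so they have the same law when started at $o$. By irreducibility, their transition matrices agree. Thus $Q_k=Q_{k'}$, and $k=k'$ by Condition 1 iii).

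Second, suppose that $k\in K$ and $v^T\nabla P_\omega(k)=0$ for all $\omega$. Repeating a state as above gives $Q_v(x,x)=0$. If $x\ne x'$ and $Q_k(x,x')=0$, take a closed walk that uses the step $(x,x')$ once and otherwise has positive rates. This gives $Q_v(x,x')=0$.

The ratios $Q_v(x,x')/Q_k(x,x')$ sum to zero along every closed walk at $o$ with positive rates. Their sum along such a walk from $o$ to $x$ therefore depends only on $x$. Calling this sum $h(x)$, we have

$$Q_v(x,x')=Q_k(x,x')\,(h(x')-h(x))\qquad\text{for all }x,x'.\tag{7}$$

The rows of $Q_v$ sum to zero, so $Q_kh=0$. Let $f=\sqrt{1+h^2}$. By strict convexity, $Q_kf(x)\ge0$, with equality only if $h(x')=h(x)$ whenever $Q_k(x,x')>0$.

Since $\sum_x\pi_k(x)q_k(x)<\infty$, stationarity gives $\sum_x\pi_k(x)\,Q_k\min(f,L)(x)=0$ for every $L$. The increments of $\min(f,L)$ are bounded in absolute value by those of $h$. Also, $\sum_{x,x'}\pi_k(x)|Q_v(x,x')|<\infty$ by Condition 1 ii). Using (7), dominated convergence gives $\sum_x\pi_k(x)Q_kf(x)=0$. Hence $Q_kf=0$, so $h$ is constant. Then $Q_v=0$, and $v=0$.

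Finally, suppose that (6) fails for every finite $\mathcal W$ and every $c_0>0$. There are countably many words, so we can find pairs $k^j\ne\tilde k^j$ in $K$ such that

$$\frac{P_\omega(k^j)-P_\omega(\tilde k^j)}{\|k^j-\tilde k^j\|}\to0\qquad\text{for every }\omega.$$

Pass to a subsequence along which both points and their normalized difference converge. By the first part, the two limit points coincide. The limiting unit vector is then orthogonal to every $\nabla P_\omega$ at that point, contradicting the second part. ∎

We now combine these lemmas to obtain our main result.

**Theorem 3.1.** *Suppose that Conditions 1 and 2 hold. There is $\gamma_0$, depending only on the CRN, $\mathcal X$, $K$, and $b$, such that the augmented CRN is population identifiable over $K$ for every $\gamma\ge\gamma_0$.*

*Proof.* Take $\mathcal W$ from Lemma 3.5, and let $S$ consist of $o$ and the states that occur in $\mathcal W$. For $\omega=(x_1,\dots,x_m)\in\mathcal W$, put $N_\omega=N_{x_1}\cdots N_{x_m}$ and

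$$\tau_\omega(\kappa)=\frac{(N_oN_\omega N_o)(o,o)}{N_o(o,o)}.$$

The vector $\delta_o$ belongs to every $\mathcal B_\vartheta$. Applying Lemma 3.2 a total of $m+2$ times shows that the numerator is holomorphic near $\kappa=0$. By (4), it equals $Q_\kappa(o,o)P_\omega(\kappa)+O(\|\kappa\|^{m+3})$, and the denominator equals $Q_\kappa(o,o)+O(\|\kappa\|^2)$. The linear function $Q_k(o,o)$ is negative on the convex hull of $K$. Therefore,

$$\gamma^{m+1}\tau_\omega(k/\gamma)\to P_\omega(k)\qquad\text{as }\gamma\to\infty,\tag{8}$$

uniformly on a complex neighborhood of that convex hull. By Cauchy's estimates, the Lipschitz constant of the difference on $K$ tends to zero. Once it is less than $c_0$ for all $\omega\in\mathcal W$, (6) shows that the real continuous functions $k\mapsto\tau_\omega(k/\gamma)$ separate the points of $K$.

Next, define the bounded measurable function $w(k)=F_k(s_0)N_o\mathbf 1$. By (4) and Lemma 3.1,

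$$w(k)=(F_k(s_0)Q_\kappa)(o)+O(\gamma^{-2})=-\frac{\pi_k(o)q_k(o)}{\gamma}+O(\gamma^{-2}),$$

uniformly on $K$. Since $\pi_k(o)q_k(o)$ is continuous and positive, $w<0$ on $K$ for large $\gamma$.

Choose $\gamma_0$ so that these conclusions and Lemmas 3.3 and 3.4 hold for $\gamma\ge\gamma_0$. Since $N_o$ has rank one, $N_oN_\omega N_o=\tau_\omega N_o$. Hence, for any $j\ge0$ and $\omega_1,\dots,\omega_j\in\mathcal W$,

$$N_oN_{\omega_1}N_oN_{\omega_2}\cdots N_{\omega_j}N_o=\tau_{\omega_1}\cdots\tau_{\omega_j}N_o.$$

Suppose that $H_\rho=H_{\rho'}$, and let $\mu=\rho-\rho'$. Lemma 3.4 gives

$$\int_K\tau_{\omega_1}(k/\gamma)\cdots\tau_{\omega_j}(k/\gamma)\,w(k)\,\mu(dk)=0.$$

By the Stone–Weierstrass theorem, these products, including the empty one, span a dense subspace of $C(K)$. The finite signed measure $w\mu$ is therefore zero. Since $w$ never vanishes, $\mu=0$. ∎

**Remark 3.1.** The proof uses injectivity of $b$ only to ensure that no state in the finite set $S$ shares its level with another state. For $p\le2$, $\mathcal X=\mathbb N^n$, and $b=\beta^Tx$, we have $o=0$. The theorem then holds for an open dense set of $\beta\in\mathbb R^n_{>0}$.

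**Remark 3.2.** Suppose that the reporter is produced at rate $\gamma u\,b(x)$, where $u>0$ varies between cells, as a plasmid copy number does. Add a constitutive reporter with production rate $\gamma u$ and degradation rate $\gamma$, as in [12]. The two counts are conditionally independent Poisson variables with means $u\Lambda$ and $u$. Their joint histogram thus determines the law of $(u,\Lambda)$. Applying Theorem 3.1 conditionally on each event $\{u\in U\}$ of positive probability determines the joint law of $(u,k)$.

### 3.1 Example

**Example 2 (Feedback loop).** Consider the CRN of [12, Example 11]:

$$\emptyset\underset{k_2}{\overset{k_1}{\rightleftharpoons}}\mathrm X_1,\qquad \emptyset\underset{k_4}{\overset{k_3}{\rightleftharpoons}}\mathrm X_2,\qquad \mathrm X_1+\mathrm X_2\xrightarrow{k_5}\emptyset,\qquad \mathrm X_2\xrightarrow{k_6}\mathrm X_1+\mathrm X_2.$$

It is shown there that the linear noise approximation is not identifiable at $k=(10,1,10,1,1,10)$. The exact model is not identifiable there either. The CRN is complex balanced at $(10,10/11)$, so its stationary distribution is a product of Poisson distributions with these means [19]. Multiplying $k_1$ and $k_2$ by a common factor does not change it.

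Now let $K$ be any nonempty compact subset of $\mathbb R^6_{>0}$. Lemma 2.1 applies with $\nu=(1,\nu_2)$ and $\nu_2>\max_Kk_6/k_4$. Take $b(x)=x_1+\sqrt2\,x_2$. By Theorem 3.1, for large $\gamma$ the histogram of $\mathrm Z$ determines the joint distribution of all six rate constants.

## 4 Model discrimination

Condition 1 allows rate constants to vanish, provided that the chain remains irreducible on $\mathcal X$. Competing mechanisms can then be represented by subsets of one set $K$.

**Corollary 4.1.** *Suppose that Conditions 1 and 2 hold and that $\gamma\ge\gamma_0$. Let $K_1,\dots,K_m$ be disjoint Borel subsets of $K$. The histogram determines the fraction of cells in each $K_j$, and the distribution of $k$ within each $K_j$ of positive mass. In particular, a population concentrated on $K_1$ never has the same histogram as one concentrated on $K_2$.*

*Proof.* These quantities are functions of $\rho$, which is determined by Theorem 3.1. ∎

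**Example 3 (Direction of activation and mode of degradation).** Add to Example 2 the reactions

$$\mathrm X_1\xrightarrow{k_7}\mathrm X_1+\mathrm X_2,\qquad \mathrm X_1+\mathrm X_2\xrightarrow{k_8}\mathrm X_2.$$

This CRN contains both pairs of mechanisms compared in [12, Examples 8 and 9]. Let $K\subset\mathbb R^8_{\ge0}$ be compact, with $k_1,\dots,k_4>0$, $k_6<k_4$, and $k_7<k_2$ on $K$. Lemma 2.1 applies with $\nu=(1,1)$. For the same $b$ and large $\gamma$, the histogram therefore determines the fraction of cells that use each of the sixteen subsets of reactions 5 through 8.

## 5 Relaxing the assumptions on the reporter

We first consider slow reporters. In Example 1, the required speed is set by the spread of the rate constants and not by their size. The next theorem gives a general local version of this observation.

**Theorem 5.1.** *Suppose that Conditions 1 and 2 hold, and that also $1+b(x)\ge c(1+|x|)^p$ on $\mathcal X$ for some $c>0$. For every $\gamma>0$, there is a closed set $\mathcal N\subset\mathbb R^r$ of Lebesgue measure zero with the following property. Each point of $K\setminus\mathcal N$ has a neighborhood in $K$ over which the augmented CRN is population identifiable.*

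*Proof.* Now $A_\kappa(s)$ is bounded on $\mathcal B_0$, and the $m$th term of (1) has norm at most $(C\|\kappa\|)^m/m!$. Hence every $T_\sigma$ is an entire function of $\kappa$. The proof of Lemma 3.4 works for all $\gamma$, with $\mathcal B_0$ in place of $\mathcal B_\theta$. The truncation argument of Lemma 3.3 shows that $N_o$ has rank at most one whenever $q_\kappa(o)\notin\mathbb Z$.

By Lemma 3.5, there are $r$ words whose polynomials have independent gradients at some point of $K$. By the argument for (8), the Jacobian determinant of the corresponding meromorphic functions $\tau_\omega$ is not identically zero. Multiplying it by $N_o(o,o)^{2r}$ gives an entire function $\mathcal J$. Let $\mathcal N$ be the set of real $k$ for which

$$\mathcal J(\kappa)\,N_o(o,o)\,(\delta_oN_o\mathbf 1)\,\sin(2\pi q_\kappa(o))=0.$$

By (4), the other factors are also nonzero entire functions. Thus $\mathcal N$ is closed and has measure zero. By the inverse function theorem, each point of $K\setminus\mathcal N$ has a compact neighborhood in $K$, disjoint from $\mathcal N$, on which the $\tau_\omega$ separate points. The last paragraph of the proof of Theorem 3.1 applies there, provided that $w(k)\ne0$ for $k\in K\setminus\mathcal N$.

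Suppose that $w(k)=0$ at such a point. By (5), $F_k(s_0)N_o=0$. Since $M_o^-=M_o^{-1}$, the continuation of $F_k$ returns to itself after two turns around $b(o)$.

Almost surely the chain has not spent its whole past at $o$, so $\|F_k(s)\|_0\to0$ as $s\downarrow b(o)$. The integral of $\|A_\kappa\|$ around a small circle centered at $b(o)$ is bounded independently of the radius. Hence the continuation also tends to zero at $b(o)$, uniformly over both turns. It is therefore a convergent power series in $(s-b(o))^{1/2}$ with no constant term.

This series is not zero, because a long stay at $o$ gives $\mathbb P_k(\Lambda\le s_0)>0$. Write its leading term as $v\,(s-b(o))^{j/2}$, with $v\neq0$ and $j\ge1$. Substitution into (3) gives $(j/2)v=-vQ_\kappa E_o$. Thus $v$ is a multiple of $\delta_o$, and $q_\kappa(o)=j/2$. This contradicts $k\notin\mathcal N$. ∎

We next drop the injectivity of $b$, so that the reporter may read only one species. For this we assume finitely many levels and bounded jump rates. The hidden state may include rate constants that change in time. The proof uses Lappo-Danilevsky's idea of inverting the monodromy series [14].

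**Theorem 5.2.** *Fix levels $0\le b_1<\dots<b_m$. There is $c>0$, depending only on these levels, such that the following hold.*

*i) Consider stationary Markov jump processes $Y$ on standard Borel spaces, with total jump rate at most $c\gamma$. Let each drive a reporter through a measurable function $b$ with values in $\{b_1,\dots,b_m\}$. If two such models have the same reporter histogram, then their processes $b(Y(t))$ have the same law.*

*ii) Let $\mathcal X$ be finite, let Condition 1 hold, and let $b$ take values in $\{b_1,\dots,b_m\}$. Suppose that distinct $k\in K$ give distinct laws to the stationary process $b(X(t))$. Then the augmented CRN is population identifiable over $K$ whenever $\max_{k\in K,\,x}q_k(x)\le c\gamma$.*

*Proof.* To show i), rescale time so that $\gamma=1$, and work on the disjoint union of the two state spaces. Let $Q$ be the combined generator, which has norm at most $2c$ on bounded measurable functions. Let $\pi$ be the difference of the two stationary laws, and let $F(s)$ be the difference of the two measures $\mathbb P(Y\in\cdot\,,\Lambda\le s)$. By assumption, $F(s)\mathbf 1=0$ for all $s$.

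Let $E_j$ be multiplication by $1_{\{b=b_j\}}$, and put $A_j=QE_j$. The proof of (2) gives, for bounded measurable $h$,

$$(b_j-s)\,d\big(F(s)E_jh\big)=F(s)A_jh\,ds.\tag{9}$$

Fix a base point $s_*$ in a gap between consecutive levels, and fix simple loops $\sigma_j$ about the $b_j$. In this gap, $F(s)=F(s_*)T_{[s_*,s]}$, where $T$ is defined by (1) with $A(s)=\sum_jA_j/(b_j-s)$. Analytic continuation of $F(s)\mathbf 1=0$ gives $F(s_*)W\mathbf 1=0$ for all $W$ in the closed unital algebra $\mathfrak A$ generated by the $T_{\sigma_j}$.

By (1),

$$G_j:=\frac{I-T_{\sigma_j}}{2\pi\mathrm i}=A_j+\Phi_j(A_1,\dots,A_m),$$

where $\Phi_j$ is a noncommutative power series with no constant or linear terms. The absolute values of its coefficients of degree $l$ sum to at most $C^l/l!$, with $C$ depending only on the levels and loops.

Give tuples of operators the maximum norm. Choose $c$ so small that, for each of the finitely many gaps, $\Phi$ has Lipschitz constant at most $1/3$ on the ball of radius $4c$. Then $\|G\|\le8c/3$, so $U\mapsto G-\Phi(U)$ is a contraction of this ball into itself. Its fixed point is $(A_1,\dots,A_m)$, and its iterates starting from $0$ have components in $\mathfrak A$. Hence every $A_j$, and therefore $T_{[s_*,s]}$, belongs to $\mathfrak A$.

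It follows that $F(s)W\mathbf 1=0$ in every gap, for every product $W$ of the $A_j$, including the empty one. The same holds for $s<b_1$, where $F=0$. It also holds for $s>b_m$, where $F=\pi$, since $\pi Q=0$ and $\pi\mathbf 1=0$. By right continuity, it holds for all $s$.

Now (9) with $h=W\mathbf 1$ shows that the measure $d(F(s)E_jW\mathbf 1)$ is concentrated at $b_j$. These measures sum over $j$ to zero, so each is zero. Taking total masses gives $\pi E_jW\mathbf 1=0$. Since $\sum_jE_j=I$, we get $\pi W'\mathbf 1=0$ for every product $W'$ of the operators $Q$ and $E_j$. Expanding $e^{tQ}$ shows that the two observed processes have the same finite-dimensional distributions.

To show ii), apply i) to $Y=(X,k)$, with $k$ drawn from $\rho$ and constant in time. The histogram then determines the population law of $b(X(\cdot))$. Consider the countably many events that specify $b(X)$ at finitely many rational times. By the ergodic theorem, their long-run frequencies along a path almost surely equal their probabilities under that cell's $k$. The vector of these probabilities is a continuous injective function on the compact set $K$, so its law determines $\rho$. ∎

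## 6 Conclusion

We have shown that, under Conditions 1 and 2, the stationary histogram of one sufficiently fast, calibrated reporter determines the distribution of all the rate constants of a CRN across a population. The result holds for the exact chemical master equation and for every distribution on the given compact set. It requires neither a model of the extrinsic noise nor an assignment of mixture components to noise values.

These results are structural. We do not give an explicit value of $\gamma_0$ or bound the number of cells needed. Since the proof uses analytic continuation, we expect the unrestricted inverse problem to be badly conditioned. We also do not settle the question raised in [12] of matching mixture components when no reporter is added. Other open problems are to find the smallest admissible $\gamma$, and to extend Theorem 5.2 to networks with unbounded hidden species.
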